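\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\fin}{~~$\diamond$\medskip}

\begin{document}

\title{Counting the Nash equilibria of a finite crowd\\ in first order mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ pedestrians in the plane who choose their paths with complete information and interact through smooth pair kernels, in both velocity and cost. Their starting points are drawn independently from a smooth positive density on a smooth bounded domain. We prove that the number of exact pure Nash equilibria near a regular solution of the mean field system converges in law. The limit is described by a Poisson process on the shocks of the value function, and its mean is given by a Fredholm determinant. For an open dense set of interaction strengths and time dependent external fields, the system has finitely many solutions, all regular. No monotonicity, potential structure or short horizon is assumed. For every nonzero smooth radial repulsion of finite range, we also find data with a unique mean field solution for which the limiting probability that a pure equilibrium exists is as small as we wish. Pure $O(1/N)$--equilibria always exist.\\

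\noindent{\bf Key words.} Crowd dynamics, mean field games, Nash equilibria, shocks, Fredholm determinants\\

\noindent{\bf AMS subject classifications.} 49N80, 91A16, 91A23, 60F05
\end{abstract}

\section{Introduction}

A mean field game~\cite{LL} replaces a crowd by a continuum, but it takes its meaning from the game played by the finite crowd. For the \emph{highly rational pedestrians} of Cristiani, Priuli \& Tosin~\cite{CPT}, the velocity of a walker is a control plus a non--local repulsion, and every walker knows the evolution of the whole crowd. Priuli~\cite{P} proved that the corresponding system
\begin{equation}\label{eq:mfg}
\left\{\begin{array}{l}
-\partial_tu+\frac12|D_xu|^2-D_xu\cdot F(x,\mu(t))=G(x,\mu(t))\,,\\[3pt]
\partial_t\mu+\mathrm{div}\big(\mu\,(F(x,\mu(t))-D_xu)\big)=0\,,\\[3pt]
\mu(0)=\rho_0\,,\qquad u(T,x)=\Psi(x,\mu(T))
\end{array}\right.
\end{equation}
has a solution. He read it as a picture of $N$ pedestrians close to a Nash equilibrium, and he expected that none of them could gain more than $O(1/N)$ by deviating. This leaves a basic question. \emph{Does the finite crowd have a Nash equilibrium near a given solution, and if so, how many?}

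The usual links between the two games do not answer it. Limits of equilibria solve the mean field game~\cite{Lacker,FS}, and mean field solutions produce approximate equilibria~\cite{Av}. The exact equilibria of Fischer \& Silva~\cite{FS} concern players who see only their own starting point and minimize an expected cost. Pedestrians who see each other play a non--convex game of complete information, to which the standard existence theorems for pure strategies do not apply.

The closest result we know is due to Nutz, San Martin \& Tan~\cite{NST}. They treat an optimal stopping game with one scalar interaction and strategic complementarity. They show that some mean field equilibria are not limits of exact ones, and they find that the expected number of nearby equilibria tends to $e^{-\alpha}/|1-\alpha|$, where $\alpha$ is the slope of the best response. They leave a general theory open. The Poisson limits known for games with independent payoffs~\cite{RS} have a different origin.

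Here we answer the question for~\eqref{eq:mfg} in the plane, with smooth pair interactions, independent starting points and paths as strategies. Near each \emph{regular} solution we find the whole limit law of the number of equilibria, and we prove that for generic data all solutions are regular. The mechanism is as follows. The function $u(0,\cdot)$ has shocks, from which two optimal routes start. One pedestrian changes the costs of the others by $O(1/N)$, and a Poisson number of pedestrians stand within $O(1/N)$ of a shock. These undecided walkers play a finite game, in which the smooth reaction of the rest of the crowd modifies their influence on each other. That game may have several pure equilibria, or none.

There are two difficulties. The interaction is a function of time and space, and it has to be located with accuracy $1/N$ while it fluctuates at scale $N^{-1/2}$. A direct approach would need a local limit theorem in infinite dimensions. We instead straighten the shocks by a change of variables, after which the central limit theorem suffices. Moreover, generic shocks meet at triple points and end at conjugate points, where optimal paths are not Lipschitz functions of the data. We control these points by semiconcavity.

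Section~\ref{sec:main} states the results. Section~\ref{sec:count} proves the counting theorem, and Section~\ref{sec:gen} proves genericity and non--existence. Section~\ref{sec:ext} treats approximate equilibria and lists open problems.

\section{Main results}\label{sec:main}

We fix $T>0$ and assume the following throughout.

\begin{description}
\item{\bf (H)} $\Omega\subset\R^2$ is a bounded open set with smooth boundary. The probability density $\rho_0$ is smooth and strictly positive on $\overline\Omega$, and zero elsewhere. The kernels $f\colon\R^2\times\R^2\to\R^2$ and $g,\psi\colon\R^2\times\R^2\to\R$ are bounded with their derivatives up to order two. The map $y\mapsto(f,g,\psi)(\cdot,y)$ is $C^\infty$ with values in the Schwartz class.
\end{description}

A \emph{field} is a triple $h=(h^f(t,x),h^g(t,x),h^\psi(x))$. The cost of a path $\gamma\in H^1([0,T];\R^2)$ in this field is
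$$
\cC(\gamma,h):=\int_0^T\Big(\frac12|\alpha(t)|^2+h^g(t,\gamma(t))\Big)dt+h^\psi(\gamma(T))\,,\qquad \alpha:=\dot\gamma-h^f(\cdot,\gamma)\,.
$$
A path is \emph{$h$--optimal} if it minimizes this cost among paths with the same starting point $x$. We write $u_h(x)$ for the minimum.

We place the fields in a Hilbert space. Expand functions of $x$ in Hermite functions, ordered by degree, with coefficients $(c_n)_{n\geq1}$. Let $V$ and $V'$ have squared norms $\sum\varpi_n^2c_n^2$ and $\sum n^2\varpi_n^2c_n^2$. A diagonal argument gives weights $\varpi_n$, growing faster than every power of $n$, for which the kernels are smooth maps of $y$ into $V'$. Any prescribed Schwartz function can be included in $V$ as well. We fix such weights and set
$$
\cH:=L^2(0,T;V)^3\times V\,,\qquad\cH':=H^1(0,T;V')^3\times V'\,.
$$
Then $\cC$ is smooth on $H^1\times\cH$, and the inclusion $\cH'\subset\cH$ is Hilbert--Schmidt.

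Given an \emph{external field} $h^0\in\cH$ and a \emph{strength} $\kappa\in\R$, put
$$
b_0(\gamma):=\big(f(x,\gamma(t)),\,g(x,\gamma(t)),\,\psi(x,\gamma(T))\big)\,,\qquad b(\gamma):=h^0+\kappa\,b_0(\gamma)\,.
$$
For almost every $x$ there is a unique $h$--optimal path $\gamma(x,h)$ from $x$. We write $\beta(x,h):=b(\gamma(x,h))$.

\begin{defn}
Paths $\gamma_1,\dots,\gamma_N$ from $x_1,\dots,x_N$ form an \emph{equilibrium} if each $\gamma_i$ is optimal for $h_i:=\frac1{N-1}\sum_{j\neq i}b(\gamma_j)$. Its \emph{aggregate} is $H:=\frac1N\sum_jb(\gamma_j)$. A \emph{solution} of the mean field game is a fixed point of
$$
\cT(h):=\int_\Omega\beta(x,h)\rho_0(x)\,dx\,.
$$
\end{defn}

If $h^0$ does not depend on time, Section~3 of~\cite{P} identifies these fixed points with the solution pairs of~\eqref{eq:mfg}, where $(F,G,\Psi)(x,\mu)=h^0(x)+\kappa\int(f,g,\psi)(x,y)\,d\mu(y)$. An equilibrium is an exact pure Nash equilibrium in which each walker holds a chosen course and pays for the control needed to hold it. When $f=0$, this is the usual open--loop equilibrium.

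We now describe the shocks. Near an optimal path, let $W(y;x,h)$ be the least cost of nearby paths from $x$ to $y$. This function is smooth (Lemma~\ref{lem:basic}). The path is \emph{nondegenerate} if $D_y^2W>0$. If $D^2_yW$ has rank one, minimizing over the nondegenerate direction leaves a function $\widetilde W(s;x,h)$ of one variable $s$. The path is a \emph{cusp} if $\partial_s^4\widetilde W>0$ and $D_x(\partial_s\widetilde W,\partial_s^2\widetilde W)$ is invertible.

\begin{defn}\label{def:stable}
A field has \emph{stable shocks} if, for each $x\in\overline\Omega$, the optimal paths from $x$ are one of the following:
\begin{description}
\item{(a)} one nondegenerate path;
\item{(b)} two nondegenerate paths $\gamma^\pm$, with $\alpha^+(0)-\alpha^-(0)$ not normal to $\partial\Omega$ if $x\in\partial\Omega$;
\item{(c)} three nondegenerate paths with affinely independent initial controls, and $x\in\Omega$;
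\item{(d)} one cusp, and $x\in\Omega$.
\end{description}
\end{defn}

Let $\bar h$ have stable shocks. The points of types (c) and (d) form a finite set $\cV$ of \emph{vertices}. Those of type (b) form a finite union $\Sigma$ of smooth curves, along which we name $\gamma^\pm_\theta$ continuously. For $\theta\in\Sigma$, with $d\theta$ denoting arc length, set
\begin{gather*}
\Delta(\theta):=b(\gamma^+_\theta)-b(\gamma^-_\theta)\,,\qquad
\ell(\theta):=D_h\cC(\gamma^-_\theta,\bar h)-D_h\cC(\gamma^+_\theta,\bar h)\,,\\
d\sigma:=\frac{\rho_0(\theta)\,d\theta}{|\alpha^+_\theta(0)-\alpha^-_\theta(0)|}\,.
\end{gather*}
The linear response of the crowd has a smooth part and a shock part:
$$
A_0:=\int_\Omega D_h\beta(x,\bar h)\rho_0(x)\,dx\,,\qquad A_1:=\int_\Sigma\Delta\otimes\ell\,d\sigma\,,\qquad A:=A_0+A_1\,.
$$
We show in Section~\ref{sec:straight} that $\sigma$ is finite, that these integrals converge, and that $A=D\cT(\bar h)$. The operators take values in $\cH'$, so they are compact on $\cH$.

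\begin{defn}
A solution is \emph{regular} if it has stable shocks and both $I-A_0$ and $I-A$ are invertible.
\end{defn}

For a regular solution, define
$$
a(\theta,\theta'):=\ell(\theta)(I-A_0)^{-1}\Delta(\theta')\,,\qquad a_0(\theta):=\ell(\theta)\Delta(\theta)\,.
$$
The operator on $L^2(\sigma)$ with kernel $a$ is a product of two Hilbert--Schmidt operators. Its Fredholm determinant satisfies $\det(I-a)=\det\big((I-A_0)^{-1}(I-A)\big)\neq0$. We put
\begin{equation}\label{eq:Z}
Z:=\frac{\exp\big(-\int_\Sigma a_0\,d\sigma\big)}{|\det(I-a)|}\,.
\end{equation}
Let $(\theta_i,r_i)$ be a Poisson process on $\Sigma\times\R$ with intensity $\sigma\otimes dr$, and let $\omega_i:=\mathrm{sign}\,r_i$. For a finite set $J$ of its points, set
\begin{equation}\label{eq:rJ}
r_i^J:=r_i-\sum_{j\in J}\omega_j\,a(\theta_i,\theta_j)+{\bf 1}_{i\in J}\,\omega_i\,a_0(\theta_i)\,.
\end{equation}
Call $J$ \emph{consistent} if $J=\{i\,;\,r_ir_i^J<0\}$. Let $\cN^*\geq1$ be the number of consistent sets, including the empty one. One should think of $r_i/N$ as the advantage of the route $+$ for walker $i$, and of $J$ as the walkers who change route.

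From now on $x_1,x_2,\dots$ are independent with density $\rho_0$. The symbols $O_P$ and $o_P$ denote orders in probability as $N\to\infty$.

\begin{thm}\label{thm:count}
Assume {\bf (H)}. Let $\bar h$ be a regular solution and let $\delta>0$ be small enough. Then $\cN^*$ is almost surely finite, and the number $\cN_N$ of equilibria with $|H-\bar h|<\delta$ converges in law to a finite random variable $\cN$ with
$$
\PP(\cN=k)=\frac Zk\,\PP(\cN^*=k)\,,\qquad k\geq1\,.
$$
In particular, $\E\,\cN=Z$ and $0<\PP(\cN\geq1)=Z\,\E[1/\cN^*]\leq Z$. Uniformly over these equilibria, $H-\bar h=O_P(N^{-1/2})$.
\end{thm}

\begin{thm}\label{thm:gen}
Assume {\bf (H)}. For an open dense set of $(\kappa,h^0)\in\R\times\cH$, the number of solutions is finite and odd, and all of them are regular. For these data, with probability tending to one, every equilibrium is among those counted by Theorem~\ref{thm:count} for one of the solutions.
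\end{thm}

Thus, for generic data, each solution is realized by exact equilibria with a positive limiting probability. That probability can be far from one, even for a mollified isotropic repulsion as in~\cite{P} and costs that ignore the crowd.

\begin{thm}\label{thm:none}
Let $k\in C_c^\infty([0,\infty))$ be nonnegative and not identically zero. Take
$$
f(x,y)=k(|x-y|^2)(x-y)\,,\qquad g=\psi=0\,,\qquad\kappa=1\,.
$$
For every $\ve>0$ there are a horizon $T$, an external field $h^0=(0,0,\psi_0)$ with $\psi_0\in C_c^\infty(\R^2)$, and a uniform density $\rho_0$ on an ellipse, such that the solution is unique and
$$
0<\lim_{N\to\infty}\PP(\text{the $N$ pedestrians have an equilibrium})<\ve\,.
$$
\end{thm}

\begin{rem}
Without shocks, $Z=1$ and $\cN=1$. If $\sigma(\Sigma)=1$ and $a\equiv a_0\equiv\alpha$, then~\eqref{eq:Z} becomes the expression in Proposition~6.11 of~\cite{NST}. For $\alpha<0$ one finds $\cN^*=\binom{n_++n_-}{n_+}$, with $n_\pm$ independent Poisson variables of mean $|\alpha|$. Hence $Z\,\E[1/\cN^*]=1$, as one expects in a congestion game.
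\end{rem}

\begin{rem}
If $f=0$ and $g,\psi$ are symmetric, the finite game has a potential and equilibria always exist. A symmetric repulsion in the \emph{velocity} is different. At a fork, a walker gains from being pushed by the one behind and wants to take the same route. The one behind is held back and wants the other route. Theorem~\ref{thm:none} comes from this conflict.
\end{rem}

\section{Proof of Theorem~\ref{thm:count}}\label{sec:count}

Subsections~\ref{sec:paths} and~\ref{sec:straight} concern a single walker. Subsection~\ref{sec:lin} localizes the equilibria. In Subsection~\ref{sec:change} we parametrize pairs consisting of a crowd and one of its equilibria, and in Subsection~\ref{sec:cluster} we count the other equilibria of that crowd.

\subsection{Optimal paths}\label{sec:paths}

An $h$--optimal path solves
\begin{equation}\label{eq:pmp}
\dot\gamma=\alpha+h^f(t,\gamma)\,,\quad\dot\alpha=D_xh^g(t,\gamma)-D_xh^f(t,\gamma)^\top\alpha\,,\quad\alpha(T)=-D_xh^\psi(\gamma(T))\,.
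\end{equation}
We use the following standard facts (see~\cite{CS} and Section~3.1 of~\cite{P}), whose proofs need only square integrability in time. Optimal paths from $\overline\Omega$ exist and are bounded in $H^1$ in terms of the $L^2_tC^2_x$ norm of the field. By~\eqref{eq:pmp}, they are given by a smooth function of $(\gamma(T),h)$, and also of $(\gamma(0),\alpha(0),h)$. The set of optimal paths is compact in $H^1$ and upper semicontinuous in $(x,h)$. Comparison with translated paths shows that $u_h$ is Lipschitz and semiconcave, with $-\alpha(0)\in D^+u_h(x)$.

By {\bf (H)}, paths that are optimal for an average of fields $b(\gamma)$ lie in a fixed ball of $H^1$. Let $\cK$ be the closed convex hull of the image of this ball under $b$. It is compact, since $b_0$ is Lipschitz from bounded subsets of $H^1$ to $\cH'$. It contains all solutions and all fields $h_i,H$ of equilibria.

\begin{lem}\label{lem:basic}
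The following hold, with constants uniform on bounded sets.
\begin{description}
\item{\it (i)} Near each optimal path, $W$ is well defined and smooth.
\item{\it (ii)} Put $\osc(x,r):=r+\mathrm{diam}\,D^+u_h(B_r(x))$. Then $\int_{B_\varrho(x_0)}\osc(x,r)\,dx\leq C\varrho r$ for $r\leq\varrho$.
\item{\it (iii)} $\int_\Omega\|\gamma(x,h)-\gamma(x,h')\|_{H^1}\,dx\leq C|h-h'|$.
\end{description}
\end{lem}

\pf {\it (i)} On variations with $v(0)=0$, the second variation is nonnegative and is a compact perturbation of $\int|\dot v|^2$. A null vector solves the linearization of~\eqref{eq:pmp}, so it vanishes if $v(T)=0$. The second variation is therefore coercive on $H_0^1$, and the implicit function theorem applies.

{\it (ii)} This kind of estimate is known, cf.~\cite{CDM}. Let $v=u_h-C|x|^2$ be concave. The Poincar\'e inequality and the interior gradient bound for concave functions give
$$
\mathrm{diam}\,D^+v(B_r(x))\leq Cr^{-1}|D^2v|(B_{2r}(x))\,.
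$$
By Fubini, the integral of the right side is at most $Cr|D^2v|(B_{3\varrho}(x_0))$. Since $|D^2v|\leq-C\tr D^2v$, the divergence theorem bounds this by $Cr\varrho$.

{\it (iii)} Let $\eta=h'-h$ and $v(s,x)=u_{h+s\eta}(x)$, a Lipschitz function. Define $q_s(x,\pi):=D_h\cC(\gamma,h+s\eta)\eta$, where $\gamma$ solves the differential equations in~\eqref{eq:pmp} for $h+s\eta$ with $\gamma(0)=x$ and $\alpha(0)=-\pi$. This function is $C|\eta|$--Lipschitz on bounded sets, and $\partial_sv=q_s(x,D_xv)$ almost everywhere. Semiconcavity bounds $D_xv(s,\cdot)$ in $BV(\Omega)$. Hence $\partial_sv(s,\cdot)$ has total variation at most $C|\eta|$. Integrating in $s$ gives $\|Du_{h'}-Du_h\|_{L^1(\Omega)}\leq C|\eta|$, and Gronwall's lemma concludes.\fin

\subsection{Straightening the shocks}\label{sec:straight}

Let $\bar h$ have stable shocks. We first describe the optimal paths for $(x,h)$ near $(x_0,\bar h)$.

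In cases (a)--(c) they lie on smooth branches $\gamma^j(x,h)$. The costs $u^j$ of these branches satisfy $D_xu^j=-\alpha^j(0)$ and $D_hu^j=D_h\cC(\gamma^j,h)$. Near $\Sigma$, put $\phi:=u^--u^+$. Then $\gamma^+$ is optimal where $\phi\geq0$, and on $\Sigma$ we have
$$
D_h\phi=\ell\,,\qquad D_x\phi=\alpha^+(0)-\alpha^-(0)\neq0\,.
$$
In case (c), the functions $(u^1-u^3,u^2-u^3)$ are local coordinates in $x$.

In case (d), a smooth change of $s$, depending on $(x,h)$, gives
\begin{equation}\label{eq:normal}
\widetilde W=\tfrac14s^4+\tfrac12p(x,h)s^2+q(x,h)s+c(x,h)\,.
\end{equation}
For finitely many parameters this is Theorem~7.5.13 of~\cite{Ho}. We recall the argument, using the division theorem with parameters in a Banach space~\cite{Mi}: if a smooth germ vanishes to order exactly three in $s$, then every smooth germ is a smooth multiple of it plus a quadratic polynomial in $s$ with smooth coefficients. Arrange that $\widetilde W(s;x_0,\bar h)=s^4/4$, and set
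$$
\mathsf F:=t\widetilde W+(1-t)s^4/4+c_2s^2+c_1s+c_0\,.
$$
Division and a partition of unity in $t\in[0,1]$ give $\partial_t\mathsf F=\mathsf Q\,\partial_s\mathsf F+\sum_{j=0}^2\mathsf R_js^j$. Here $\mathsf Q$ and the $\mathsf R_j$ vanish when $(x,h)=(x_0,\bar h)$ and $c_0=c_1=c_2=0$. The flow $\dot s=-\mathsf Q$, $\dot c_j=-\mathsf R_j$ preserves $\mathsf F$. Following it from $t=1$, $c_j=0$ to $t=0$ gives~\eqref{eq:normal}.

The rank condition for a cusp says that $(p,q)$ are local coordinates in $x$. The minimizers in~\eqref{eq:normal} are characterized by $q=-s^3-ps$ and $p+s^2\geq0$. For them,
\begin{equation}\label{eq:cusp}
|D_{p,q}s|\leq\frac C{3s^2+p}\leq\frac C{|p|+|q|}\,,\qquad
\iint\frac{dp\,dq}{(3s^2+p)^{9/4}}=\iint_{p\geq-s^2}\frac{dp\,ds}{(3s^2+p)^{5/4}}<\infty\,,
\end{equation}
with integrals taken near the origin. The shock is $\{q=0,\ p<0\}$, and on it $|D_x\phi|$ is comparable to $|p|^{1/2}$. Thus $\sigma$ is finite. These models also show that having stable shocks is an open condition.

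Let $\widehat\Omega$ be the set of $\bar h$--optimal paths from $\overline\Omega$. We call its elements \emph{labels}. Terminal points identify $\widehat\Omega$ with a compact subset of $\R^2$, in which the paths from $\overline\Sigma$ form a null set. We use the same letter $z$ for a label and its starting point, which is unambiguous outside $\overline\Sigma$. The symbol $D_z$ always refers to the starting point.

\begin{lem}\label{lem:straight}
For $h$ in a ball around $\bar h$ there are diffeomorphisms $S(\cdot,h)$ of $\overline\Omega$, smooth in $(z,h)$, with $S(\cdot,\bar h)=\mathrm{id}$. There are also bijections $\Gamma(\cdot,h)$ from $\widehat\Omega$ onto the $h$--optimal paths from $\overline\Omega$, such that $\Gamma(z,h)$ starts at $S(z,h)$ and $\Gamma(\cdot,\bar h)=\mathrm{id}$. Set
\begin{gather*}
\bb:=b\circ\Gamma\,,\qquad w(z,h):=\frac{\rho_0(S(z,h))\det D_zS(z,h)}{\rho_0(z)}\,,\\
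Y:=D_hS(\cdot,\bar h)\,,\qquad\lambda:=D_hw(\cdot,\bar h)\,,\qquad A':=\int D_h\bb(\cdot,\bar h)\rho_0\,.
\end{gather*}
\begin{description}
\item{\it (i)} Locally, $\bb$ is the restriction of a smooth function of $h$ and of the terminal point of the label, with bounded derivatives up to order three.
\item{\it (ii)} Outside $\overline\Sigma$ we have $|D_z\bb|+|D_zD_h\bb|\leq m(z)$, where $m\in L^{9/4}(\Omega)$ and $1\leq m\leq C+C/\mathrm{dist}(\cdot,\cV)$.
\item{\it (iii)} $\cT$ is $C^2$ near $\bar h$, and $D\cT(\bar h)=A$. Writing $\beta=\beta(\cdot,\bar h)$,
\begin{equation}\label{eq:AA}
A'-A_0=\int D_x\beta\,Y\rho_0\,,\qquad A-A'=\int\beta\otimes\lambda\,\rho_0\,.
\end{equation}
One can choose $S$ so that $A'$ is arbitrarily close to $A_0$.
\end{description}
\end{lem}

\pf On each chart choose a smooth linear map $\mathcal Y(x,h)\colon\cH\to\R^2$ as follows. In case (a), take zero. In case (b), solve $D_x\phi\,\mathcal Y+D_h\phi=0$, with $\mathcal Y$ tangent to $\partial\Omega$ on the boundary. This is possible by Definition~\ref{def:stable}. At a vertex with coordinates $\varphi(x,h)$, take $\mathcal Y=-(D_x\varphi)^{-1}D_h\varphi$.

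Patch these maps by a partition of unity in $x$ that uses only the vertex chart near each vertex. Let $S(z,\bar h+\eta)$ be the value at $t=1$ of the solution of
$$
\dot x=\mathcal Y(x,\bar h+t\eta)\eta\,,\qquad x(0)=z\,.
$$
This flow preserves $\partial\Omega$, carries shocks to shocks, and preserves $\varphi$ near the vertices. Define $\Gamma$ by keeping the same branch, or the same value of $s$ near a cusp. The local models, compactness of $\widehat\Omega$ and~\eqref{eq:cusp} give {\it (i)} and {\it (ii)}.

The chain rule gives the convergence of $A_0$ and the first identity in~\eqref{eq:AA}. Since $\cT(h)=\int\bb\,w\rho_0$, the map $\cT$ is $C^2$ and $D\cT(\bar h)=A'+\int\beta\otimes\lambda\,\rho_0$. Now $\rho_0\lambda\eta=\mathrm{div}(\rho_0Y\eta)$, and $D_x\phi\,Y=-\ell$ on $\Sigma$. The function $\beta$ is bounded and has an integrable gradient outside $\overline\Sigma$. Integration by parts yields
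$$
\int\beta\otimes\lambda\,\rho_0=-\int D_x\beta\,Y\rho_0+A_1\,,
$$
which proves the other identities. Finally, we may multiply $\mathcal Y$ by a cut--off equal to one near $\overline\Sigma$. As its support shrinks, $A'\to A_0$.\fin

For the rest of the section, $\bar h$ is a regular solution and $S$ is fixed with $I-A'$ invertible. By {\it (i)} and~\eqref{eq:pmp}, labels whose starting points are closer than $r$ satisfy
\begin{equation}\label{eq:oscb}
|\bb(z,h)-\bb(z',h)|+|D_h\bb(z,h)-D_h\bb(z',h)|\leq C\osc(z,r)\,.
\end{equation}
For a label $z_i$ near $\Sigma$, let $\theta_i$ be its nearest point on $\Sigma$, and put $r_i:=N\phi(z_i,\bar h)$ and $\omega_i:=\mathrm{sign}\,r_i$. Away from the vertices,
\begin{equation}\label{eq:margin}
N\phi(S(z_i,h),h)=r_i\,\big(1+O(|h-\bar h|)\big)\,,
\end{equation}
because both $\phi(S(\cdot,h),h)$ and $\phi(\cdot,\bar h)$ vanish simply on $\Sigma$.

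\subsection{A linearization at all scales}\label{sec:lin}

A \emph{response around $H$} is a family of paths $\gamma_i$ that are optimal for fields $h_i$ with $|h_i-H|\leq C_0/N$. We fix $C_0$ so that every equilibrium is a response around its aggregate. For $H$ near $\bar h$, the labels of the response are defined by $\gamma_i=\Gamma(z_i,h_i)$.

\begin{lem}\label{lem:lin}
For every $\ve>0$ there are $\delta>0$ and functions $L_N(z_1,\dots,z_N)\in[0,\infty]$, which are $O_P(1)$ under $\rho_0^{\otimes N}$, with the following property. Let $\gamma,\tilde\gamma$ be responses around $H,\tilde H\in B_\delta(\bar h)$ with the same starting points, and let $z$ be the labels of $\gamma$. Then
$$
\Big|\sum_i\big(b(\tilde\gamma_i)-b(\gamma_i)\big)-NA(\tilde H-H)\Big|\leq\ve N|\tilde H-H|+L_N(z)\,.
$$
\end{lem}

\pf We use an elementary fact. Let $\chi_i(R)$, $i\leq N$, be independent, uniformly bounded, nonnegative and nondecreasing in $R$. Suppose that $c_1R\leq\E\sum\chi_i(R)\leq c_2R$ for $R\leq2R_N$. Then, for every $\ve'>0$ and uniformly in $R\leq R_N$,
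\begin{equation}\label{eq:ratio}
(c_1-\ve')R-O_P(1)\leq\sum\chi_i(R)\leq(c_2+\ve')R+O_P(1)\,.
\end{equation}
Indeed, the variance is $O(R)$. Along a fine geometric progression starting at $R_0$, Chebyshev's inequality gives a total failure probability $O(1/R_0)$. Monotonicity covers the other values of $R$.

Put $\eta=\tilde H-H$ and $R=N|\eta|+2C_0$. For large $N$ we have $R\leq3\delta N$, $|\tilde h_i-h_i|\leq R/N$ and $|\tilde z_i-z_i|<CR/N$. Let $U$ be the $\varrho$--neighborhood of $\cV$. If $\delta$ is small compared with $\varrho$, then~\eqref{eq:oscb}, Lemma~\ref{lem:basic}{\it (ii)} and~\eqref{eq:ratio} give
$$
\sum_{z_i\in U}|b(\tilde\gamma_i)-b(\gamma_i)|\leq C\sum_{z_i\in U}\osc(z_i,CR/N)\leq C\varrho R+O_P(1)\,,
$$
with $C$ independent of $\varrho$. The contributions of $U$ to $A_0$ and $A_1$ also vanish as $\varrho\to0$. We fix $\varrho$ small.

Let $J$ be the set of indices with $z_i\notin U$ for which $\gamma_i$ and $\tilde\gamma_i$ lie on different branches. Such indices have $|r_i|\leq CR$. For $z_i\notin U$, Taylor's formula gives
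$$
b(\tilde\gamma_i)-b(\gamma_i)=D_h\beta(z_i,\bar h)\eta+O\Big(\frac{\delta R+1}N\Big)-{\bf 1}_{i\in J}\big(\omega_i\Delta(\theta_i)+O(\delta)\big)\,.
$$
By the law of large numbers in operator norm, the first terms add up to
$$
N\int_{\Omega\setminus U}D_h\beta\,\rho_0\,\eta+o_P(1)R\,.
$$

To sum over $J$, note that~\eqref{eq:margin} gives, for $|r_i|\leq CR$,
$$
N\phi(x_i,\tilde h_i)=r_i+N\ell(\theta_i)\eta+O(\delta R+1)\,.
$$
Cut $\Sigma\setminus U$ into finitely many arcs $\Sigma_k$, on which $\ell$ and $\Delta$ are within $\ve'$ of constants $\ell_k$ and $\Delta_k$. Assign each label to its nearest arc, and take $\delta$ small depending on this partition. Up to an error $O(\ve'R+1)$ in the threshold, an index assigned to $\Sigma_k$ belongs to $J$ exactly when $r_i$ lies between $0$ and $-N\ell_k\eta$. By the coarea formula, the expected number of such labels with $r_i$ between $0$ and $r$ is $(\sigma(\Sigma_k)+O(\delta))|r|$, for $|r|\leq C\delta N$. Applying~\eqref{eq:ratio} on both sides of each arc, we get
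$$
-\sum_{i\in J}\omega_i\Delta(\theta_i)=N\sum_k\sigma(\Sigma_k)\Delta_k\,\ell_k\eta+O(\ve'R)+O_P(1)\,,\qquad\#J\leq CR+O_P(1)\,.
$$
The main term is $N\int_{\Sigma\setminus U}\Delta\,\ell\eta\,d\sigma+O(\ve'R)$. All the random bounds depend only on $z$. Choosing $\varrho$, $\ve'$ and $\delta$ in this order proves the lemma.\fin

Fix $\ve<\frac12\|(I-A)^{-1}\|^{-1}$ and a corresponding $\delta$. Compare an equilibrium with the response $\gamma(x_i,\bar h)$, whose labels are the $x_i$. Since $\sum(\beta(x_i)-\bar h)=O_P(\sqrt N)$, we obtain
\begin{equation}\label{eq:loc}
|H-\bar h|=O_P(N^{-1/2})\quad\text{uniformly over the equilibria counted by }\cN_N\,.
\end{equation}
Comparing two such equilibria, the first with labels $z$, gives instead
\begin{equation}\label{eq:close}
N|\tilde H-H|\leq CL_N(z)\,.
\end{equation}

\subsection{The change of variables}\label{sec:change}

The starting points do not determine an equilibrium, but its labels do. For $z\in\widehat\Omega^N$, put
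$$
\xi_N:=N^{-1/2}\sum_i(\bb(z_i,\bar h)-\bar h)\,,\qquad\zeta_N:=N^{-1/2}\sum_i\lambda(z_i)\,.
$$
For $K\geq1$, let $G_K$ be the set where
$$
|\xi_N|+|\zeta_N|<K\,,\qquad\Big\|\frac1N\sum_iD_h\bb(z_i,\bar h)-A'\Big\|<\frac1{4\|(I-A')^{-1}\|}\,.
$$
An equilibrium with labels $z$ is a solution of
\begin{equation}\label{eq:labels}
h_i=H-\frac1N\big(\bb(z_i,h_i)-h_i\big)\,,\qquad H=\frac1N\sum_j\bb(z_j,h_j)\,.
\end{equation}
The first equation determines $h_i$ from $H$. On $G_K$, the second becomes a contraction after inverting $I-A'$, provided $\delta$ is small and $N$ is large. It has a unique solution in $B_\delta(\bar h)$, and $X_N:=\sqrt N(H-\bar h)$ satisfies $|X_N|\leq CK$. Define
$$
\Theta(z):=\big(S(z_i,h_i)\big)_{i\leq N}\,.
$$
Then $\Theta^{-1}(x)$ is in bijection with the equilibria counted by $\cN_N(x)$ whose labels lie in $G_K$. In terminal point coordinates $\Theta$ is locally Lipschitz. So for almost every $x$, none of these labels starts on $\overline\Sigma$.

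By~\eqref{eq:loc}, the labels of all the equilibria counted by $\cN_N$ start within $O_P(N^{-1/2})$ of the $x_i$. For each fixed $M$, Lemma~\ref{lem:basic}{\it (ii)} gives $\sum_i\osc(x_i,M/\sqrt N)=O_P(\sqrt N)$. Using~\eqref{eq:oscb} to compare the sums defining $G_K$ with those for the independent sample $x$, we conclude that
\begin{equation}\label{eq:allgood}
\lim_{K\to\infty}\limsup_{N\to\infty}\PP\big(\#\Theta^{-1}(x)\neq\cN_N(x)\big)=0\,.
\end{equation}

Let $\E'$ denote expectation when the \emph{labels} are independent with density $\rho_0$. The area formula gives, for $\varphi\geq0$,
\begin{equation}\label{eq:area}
\E\big[\varphi(x)\,\#\Theta^{-1}(x)\big]=\E'\big[\varphi(\Theta)\,\Lambda_N{\bf 1}_{G_K}\big]\,,\qquad
\Lambda_N:=|\det D\Theta|\prod_i\frac{\rho_0(\Theta_i)}{\rho_0(z_i)}\,.
\end{equation}
Differentiating $\int w\rho_0=1$ at $\bar h$ yields
\begin{equation}\label{eq:score}
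\int\lambda\rho_0=0\,,\qquad\int D_h^2\log w\,\rho_0=-\int\lambda\otimes\lambda\,\rho_0\,.
\end{equation}
Under $\E'$, the central limit theorem in Hilbert space shows that $(\xi_N,\zeta_N)$ converges in law to a centered Gaussian pair $(\xi,\zeta)$.

\begin{lem}\label{lem:jac}
Under $\E'$, the variables $\Lambda_N{\bf 1}_{G_K}$ are uniformly integrable. On $G_K$ we have $\Lambda_N=\Lambda(\xi_N,\zeta_N)+o_P(1)$, where, with $X:=(I-A')^{-1}\xi$,
$$
\Lambda(\xi,\zeta):=e^{-\tr A_1}\big|\det\big((I-A')^{-1}(I-A_0)\big)\big|\exp\Big(\zeta X-\frac12\int(\lambda X)^2\rho_0\Big)\,.
$$
Moreover, $\E\,\Lambda(\xi,\zeta)=Z$.
\end{lem}

\pf A subscript $i$ denotes evaluation at $(z_i,h_i)$. Put
\begin{gather*}
Y_i:=(D_zS_i)^{-1}D_hS_i\,,\qquad P_i:=N\big((N-1)I+D_h\bb_i\big)^{-1}=I+O(1/N)\,,\\
Q:=\frac{N-1}N\Big(I-\frac1N\sum_jD_h\bb_jP_j\Big)^{-1}\,.
\end{gather*}
On $G_K$, the operator $Q$ is bounded and equals $(I-A')^{-1}+o_P(1)$. Differentiating~\eqref{eq:labels} gives
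$$
dh_i=P_i\Big(dH-\frac1ND_z\bb_i\,dz_i\Big)\,,\qquad dH=\frac QN\sum_jP_jD_z\bb_j\,dz_j\,.
$$
Therefore $\Lambda_N=|\det(I+M)|\prod_iw_i$, where $M$ has the $2\times2$ blocks
$$
M_{ij}=\frac1NY_i(P_iQ-\delta_{ij}I)P_jD_z\bb_j\,.
$$

\emph{The product.} On $G_K$ we have $X_N=(I-A')^{-1}\xi_N+o_P(1)$ and
$$
h_i-\bar h=N^{-1/2}X_N-N^{-1}(\beta(z_i)-\bar h)+O(N^{-3/2})\,.
$$
Expanding $\log w$ to second order shows that $\sum\log w_i$ is bounded on $G_K$. By~\eqref{eq:AA}, \eqref{eq:score} and the law of large numbers,
\begin{equation}\label{eq:prod}
\sum_i\log w_i=\zeta_NX_N-\frac12\int(\lambda X_N)^2\rho_0-\tr(A-A')+o_P(1)\,.
\end{equation}

\emph{The determinant.} On $G_K$ we have $|M_{ij}|\leq Cm(z_j)/N$. Each label contributes at most two columns to a minor, and $m\in L^{9/4}$. By Hadamard's inequality and independence, a principal minor of order $n$, multiplied by ${\bf 1}_{G_K}$, has $L^{9/8}$ norm at most $n^{n/2}(C/N)^n$. Summing over all principal minors,
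$$
\big\|\det(I+M){\bf 1}_{G_K}\big\|_{L^{9/8}}\leq\sum_{n\geq0}\frac{(2C)^nn^{n/2}}{n!}<\infty\,.
$$
This proves uniform integrability.

Let $E_i:=I-\frac1NY_iP_iD_z\bb_i$. Since $\max_im(z_i)=o_P(N)$, these matrices tend uniformly to $I$ in probability. The identity $\det(I+UV)=\det(I+VU)$ gives
$$
\det(I+M)=\prod_i\det E_i\cdot\det\Big(I+\frac QN\sum_jP_jD_z\bb_jE_j^{-1}Y_jP_j\Big)\,.
$$
The summands have rank at most two, so the law of large numbers applies in trace norm. By Lemma~\ref{lem:straight}{\it (ii)} and~\eqref{eq:AA}, on $G_K$ the right side converges in probability to
$$
e^{-\tr(A'-A_0)}\det\big(I+(I-A')^{-1}(A'-A_0)\big)\,.
$$
Together with~\eqref{eq:prod}, this gives the formula for $\Lambda$.

\emph{The expectation.} We use the linear case of Ramer's formula~\cite{Ra}, and include the argument. Realize $\xi$ and $\zeta$ as the integrals of $\beta-\bar h$ and $\lambda$ against a white noise $\mathsf W$ on $L^2(\rho_0)$. The operators
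$$
L_1v:=(I-A')^{-1}\int(\beta-\bar h)v\rho_0\,,\qquad L_2\eta:=\lambda(\cdot)\eta
$$
are Hilbert--Schmidt. Thus $R:=L_2L_1$ is of trace class, and
$$
\det(I-R)=\det(I-L_1L_2)=\det\big((I-A')^{-1}(I-A)\big)\neq0\,.
$$
Let $R_n$ and $\mathsf W_n$ be the compressions of $R$ and $\mathsf W$ to the first $n$ vectors of an orthonormal basis. The last exponent in $\Lambda$ is the limit in probability of $\frac12|\mathsf W_n|^2-\frac12|(I-R_n)\mathsf W_n|^2$. The exponential of this quantity has $p$th moment
$$
\det\big(I-p(R_n+R_n^*-R_n^*R_n)\big)^{-1/2}\,.
$$
For $p>1$ close to one, this stays bounded as $n\to\infty$. For $p=1$ it equals $1/|\det(I-R_n)|$. Hence the last factor of $\Lambda$ has mean $1/|\det(I-R)|$. Since $\tr A_1=\int a_0\,d\sigma$, we obtain $\E\,\Lambda=Z$.\fin

\subsection{The other equilibria of the same crowd}\label{sec:cluster}

\begin{lem}\label{lem:cluster}
The variable $\cN^*$ is almost surely finite. For almost every $K$, under $\E'$ and conditionally on $G_K$, the variable $\cN_N\circ\Theta$ converges in law to $\cN^*$, and is asymptotically independent of $(\xi_N,\zeta_N)$.
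\end{lem}

\pf By the coarea formula, the points $(\theta_i,r_i)$ converge on compact subsets of $\Sigma\times\R$ to the Poisson process with intensity $\sigma\otimes dr$. They are asymptotically independent of $(\xi_N,\zeta_N)$. To see this, replace the $O_P(1)$ labels in a given window by fresh labels conditioned to lie outside it. The new sample is independent of the removed points, and its normalized sums differ from $(\xi_N,\zeta_N)$ by $o_P(1)$.

Let $(\gamma_i,h_i)$ be the equilibrium with labels $z\in G_K$, and let $x=\Theta(z)$. For another equilibrium from $x$, put $e_i:=(N-1)(\tilde h_i-h_i)$. Fix $L$. We first count the equilibria with $\max_i|e_i|\leq L$.

Only labels within $CL/N$ of $\overline\Sigma$ can change branch. Let $U$ again be the $\varrho$--neighborhood of $\cV$. With probability $1-O(L\varrho)$, no label in $U$ is within $2CL/N$ of $\overline\Sigma$. On this event, fix a set $J$ among the $O_P(1)$ remaining candidates. Let $\beta_i^J(h)$ be the value of $b$ on the branch from $x_i$ that continues $\gamma_i$ if $i\notin J$, and on the other branch if $i\in J$. These functions are smooth for $|h-h_i|\leq L/(N-1)$. Uniformly over fields $h_i'$ in these balls,
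\begin{equation}\label{eq:C1}
\frac1N\sum_iD\beta_i^J(h_i')=A_0+o_P(1)\,,\quad\sum_i|D\beta_i^J(h_i')|=O_P(N)\,,\quad\max_i|D\beta_i^J(h_i')|=o_P(N)\,.
\end{equation}
Outside $U$, this follows from smoothness and the law of large numbers. Inside $U$, Lemma~\ref{lem:straight}{\it (ii)} bounds the derivatives by $C/\mathrm{dist}(z_i,\cV)$, whose integral over $U$ is $O(\varrho)$. We then let $\varrho\to0$ after $N\to\infty$.

Put $d_i(e_i):=\beta_i^J\big(h_i+e_i/(N-1)\big)-b(\gamma_i)$. The new fields are generated by the new paths exactly when
$$
e_i=e-d_i(e_i)\,,\qquad e=\sum_jd_j(e_j)\,.
$$
Apply~\eqref{eq:C1}, which holds for every fixed radius. As functions of $e$, with errors $o_P(1)$ in $C^1$ on bounded sets, these equations become
$$
e_i=e+{\bf 1}_{i\in J}\,\omega_i\Delta(\theta_i)+o_P(1)\,,\qquad(I-A_0)e=-\sum_{j\in J}\omega_j\Delta(\theta_j)+o_P(1)\,.
$$
Let $e_i^J$ solve the system without errors. Since $I-A_0$ is invertible, the contraction principle gives exactly one solution in any fixed ball containing this one in its interior, and $e_i=e_i^J+o_P(1)$. By~\eqref{eq:margin} and~\eqref{eq:rJ},
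$$
N\phi(x_i,\tilde h_i)=r_i+\ell(\theta_i)e_i^J+o_P(1)=r_i^J+o_P(1)\,.
$$
The new paths form an equilibrium exactly when these margins have the signs of the chosen branches.

In the Poisson limit, almost surely no $r_i^J$ vanishes, since the $r_i$ have densities given the $\theta_j$ and $\omega_j$. For all but countably many $L$, almost surely no $J$ has $\max_i|e_i^J|=L$. Also, $\sigma(U)\to0$ as $\varrho\to0$. So our truncated count converges, jointly with the point process, to the number $\cN_L^*$ of consistent sets with $\max_i|e_i^J|\leq L$. This number is finite, because such sets lie in $\Sigma\times[-CL,CL]$. The convergence also holds jointly for two values of $L$.

Finally, $|e_i|\leq N|\tilde H-H|+C$. By~\eqref{eq:close}, the probability that the truncated count misses an equilibrium tends to zero as $N\to\infty$ and then $L\to\infty$. Hence $\sup_{L'>L}\PP(\cN^*_{L'}\neq\cN^*_L)\to0$. Since $\cN_L^*\uparrow\cN^*$, the lemma follows.\fin

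We can now conclude. Apply~\eqref{eq:area} with $\varphi={\bf 1}_{\{\cN_N=k\}}$. By Lemmas~\ref{lem:jac} and~\ref{lem:cluster}, for almost every $K$ the right side tends to
$$
\E\big[\Lambda\,{\bf 1}_{\{|\xi|+|\zeta|<K\}}\big]\,\PP(\cN^*=k)\,.
$$
The left side differs from $k\,\PP(\cN_N=k)$ by at most $k$ times the probability in~\eqref{eq:allgood}. Letting $K\to\infty$ gives $k\,\PP(\cN_N=k)\to Z\,\PP(\cN^*=k)$. Taking $\varphi=1$ and using Markov's inequality with~\eqref{eq:allgood} shows that $\cN_N=O_P(1)$. With~\eqref{eq:loc}, this proves Theorem~\ref{thm:count}.\fin

\section{Proofs of Theorems~\ref{thm:gen} and~\ref{thm:none}}\label{sec:gen}

Both proofs use the following form of the standard convergence result, cf.~\cite{FS}.

\begin{lem}\label{lem:limit}
For every $\delta>0$, almost surely for all large $N$, the aggregate of every equilibrium is within $\delta$ of a solution.
\end{lem}

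\pf Almost surely, the empirical measures of the $x_i$ converge to $\rho_0$. Consider a sequence of equilibria with $N\to\infty$. By compactness, along a subsequence the aggregates converge to some $h\in\cK$ and the empirical measures of the paths converge. The limit measure has initial marginal $\rho_0$ and is concentrated on $h$--optimal paths. It is therefore the law of $\gamma(x,h)$, so $h=\cT(h)$.\fin

\subsection{Generic regularity}

Write $\cT=h^0+\kappa\cT_0$. Solutions are then the preimages of $h^0$ under $\Phi:=I-\kappa\cT_0$. We follow the scheme of Debreu~\cite{De} and Smale~\cite{Sm}, but $\Phi$ need not be differentiable. What Lemma~\ref{lem:basic}{\it (iii)} provides is that $\cT_0$ is locally Lipschitz from $\cH$ to $\cH'$.

\begin{lem}\label{lem:sard}
Let $\pi\colon\mathcal M\to\cH$ be a smooth Fredholm map of index zero on a separable Hilbert manifold. Let $\mathcal M_0\subset\mathcal M$ be closed. Suppose that at each point of $\mathcal M_0$, the map $\Phi\circ\pi$ has derivative zero in some nonzero direction. Then $\Phi(\pi(\mathcal M_0))$ is meagre.
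\end{lem}

\pf It suffices to work near one point. Choose a chart in $\cH$ in which $D\pi$ at that point is the identity plus an operator of finite rank. Let $\Pi$ be an orthogonal projection of large finite rank. Since $\cH'\subset\cH$ is compact, we can arrange that $(I-\Pi)(\Phi\circ\pi-I)$ is locally $\frac12$--Lipschitz. Then $\Pi+(I-\Pi)\Phi\circ\pi$ is a bi--Lipschitz change of coordinates. In the new coordinates, $\Phi\circ\pi$ has the form
$$
(e,y)\mapsto(\varphi(e,y),y)\,,
$$
with $e$ finite dimensional and $\varphi$ Lipschitz.

At a point of $\mathcal M_0$ there are increments $(e',y')\to0$ along which both $y'$ and the increment of $\varphi$ are $o(|e'|)$. So $D_e\varphi$ is singular there, or does not exist. By Rademacher's theorem and the area formula, the image of $\mathcal M_0$ is Lebesgue null in each slice $y=\mathrm{const}$. Thus the image of a small closed piece of $\mathcal M_0$ has empty interior. It is closed, because $e$ is finite dimensional.\fin

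The lemma applies to the critical points of $\pi$. It also applies to the whole image of a map of negative index, by multiplying its domain by a Euclidean space.

\medskip

\noindent{\it Proof of Theorem~\ref{thm:gen}.} Fix $\kappa$. We first use the classical count of codimensions for minima depending on two parameters, cf.~\cite{Br}. A local minimum of a function of two variables has one of four types:
\begin{itemize}
\item nondegenerate, with $c=0$;
\item Hessian of rank one, reduced third derivative zero and fourth positive, with $c=2$;
\item Hessian of rank one, reduced third and fourth derivatives zero, with $c=3$;
\item Hessian zero, with $c=3$.
\end{itemize}
Each type is a submanifold of codimension $c$ among critical $4$--jets.

Consider $n\leq4$ optimal paths from one point, with local functions $W_1,\dots,W_n$. By~\eqref{eq:pmp}, their terminal points $y_j$ are distinct. Let $\mathcal M$ be the local set of $(h,x,y_1,\dots,y_n)$ for which the $y_j$ are critical points of the $W_j$, of prescribed types and with equal values. We let $x$ vary either in $\R^2$ or in $\partial\Omega$.

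The component $h^\psi$ enters each $W_j$ additively, and combinations of Hermite functions realize arbitrary jets at distinct points. Hence $\mathcal M$ is a manifold. Its projection $\pi$ to $\cH$ is Fredholm of index
$$
2-(n-1)-\textstyle\sum_jc_j\,,
$$
or one less if $x$ is constrained to $\partial\Omega$. Countably many such manifolds cover all configurations.

The index is nonnegative only for the configurations listed in Definition~\ref{def:stable}. It is zero for two paths from the boundary, for three paths, and for one path of the second type. In these cases $D\pi$ is invertible exactly when the defining equations have an invertible Jacobian in $(x,y_1,\dots,y_n)$. Eliminating the $y_j$, this is the condition in (b), the condition in (c), and the rank condition for a cusp, respectively.

Thus a field without stable shocks is either a value of one of these projections of negative index, or a critical value of one of index zero. By Lemma~\ref{lem:sard}, such fields have meagre image under $\Phi$. Apply the lemma once more, with $\pi$ the identity on the open set of fields with stable shocks, and $\mathcal M_0$ the set where $I-A$ has a kernel. We find that, for a residual set of $h^0$, all solutions have stable shocks and invertible $I-A$.

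By Subsection~\ref{sec:paths}, the solution set is compact and upper semicontinuous in $(\kappa,h^0)$. The inverse function theorem shows that the property just obtained holds on an open dense set of $(\kappa,h^0)$. There the solutions form finitely many branches, each a local diffeomorphism $(\kappa,h^0)\mapsto(\kappa,h)$. Their number is odd, since deforming $\kappa$ to zero shows that the Leray--Schauder degree is one.

Finally, $A_0=\kappa\widetilde A_0(h)$ with $\widetilde A_0(h)$ compact. It depends continuously on $h$, by Lemma~\ref{lem:straight}{\it (ii)} and the formula
$$
A_0(h)=\int\big(D_h\bb-D_z\bb\,(D_zS)^{-1}D_hS\big)w\rho_0\,.
$$
For fixed $h$, the operator $I-\kappa\widetilde A_0(h)$ is invertible except at isolated $\kappa$. So its invertibility is open and dense on each branch. The last assertion of the theorem follows from Lemma~\ref{lem:limit}.\fin

\subsection{A column approaching a fork}

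\noindent{\it Proof of Theorem~\ref{thm:none}.} We work with $T=1$ and a small strength $\kappa>0$. Rescaling time turns this into the game with strength one, horizon $\kappa$ and terminal cost $\psi_0/\kappa$.

\emph{The data.} Define an even and an odd function by
$$
k_e(D):=4\int_0^1t\,k(4t^2+D^2)\,dt\,,\qquad k_o(D):=2D\int_0^1\big(k(D^2)-k(4t^2+D^2)\big)\,dt\,.
$$
Choose $q_0>0$ with $k(q_0)>0$, and let $q_1$ be the largest maximizer of $k$ on $[q_0,\infty)$. Then $k_o(\sqrt{q_1})>0$. Let $\mathcal I:=[1,2+\sqrt{q_1}]$, and let $K_e,K_o$ be the operators on $L^2(\mathcal I)$ with kernels $k_e(\theta-\theta')$ and $k_o(\theta-\theta')$. The operator $K_o$ is antisymmetric and nonzero.

The regularized determinant $\det_2(I-R)=e^{\tr R}\det(I-R)$ extends continuously to Hilbert--Schmidt operators. If $\pm i\nu_j$ are the eigenvalues of $K_o$, then $\det_2(I-\tau'K_o)=\prod_j(1+\tau'^2\nu_j^2)$. We first choose $\tau'$ large and then $\tau>0$ small, so that
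\begin{equation}\label{eq:choice}
{\det}_2(I-\tau'K_o+\tau K_e)>1/\ve\,,\qquad2\tau\|K_e\|<1\,.
\end{equation}
Put $c:=\tau'/\tau$ and
$$
\psi_0(y):=-\chi(y)\big(|y_1|+c|y_2|\big)\,.
$$
Here $\chi\in C_c^\infty$ takes values in $[0,1]$, is even in $y_1$, vanishes near the axes, and equals one near $\{\pm1\}\times(\mathcal I+c)$. Let $\Omega$ be the ellipse with axis $\{0\}\times\mathcal I$ and uniform density $\rho_0=2\tau/\kappa$. Its width is $O(\kappa)$. In the rest of the proof, $x_1$ and $x_2$ denote coordinates.

Since $\psi_0(y)\geq-|y_1|-c|y_2|$, the $h^0$--optimal paths from points near the axis lie on the two nondegenerate branches
$$
\gamma^\pm(t)=x+t(\pm1,c)\,,\qquad\text{with }\ \phi(x,h^0)=2x_1\,.
$$
Solutions exist by Schauder's theorem on $\cK$, and satisfy $h=h^0+O(\kappa)$. For small $\kappa$, their optimal paths therefore lie on two smooth branches, and $\partial_{x_1}\phi\geq1$.

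Let $\ell_0$ and $\kappa\Delta_0$ be the functions $\ell$ and $\Delta$ computed on the axis for the field $h^0$. Direct substitution gives
\begin{equation}\label{eq:kernel}
\ell_0(\theta)\Delta_0(\theta')=\sum_{\omega,\omega'=\pm1}\omega\omega'\int_0^1(\omega,c)\cdot f\big(\gamma^\omega_\theta(t),\gamma^{\omega'}_{\theta'}(t)\big)\,dt=(c\,k_o-k_e)(\theta-\theta')\,.
\end{equation}

\emph{Uniqueness.} For two solutions $h,h'$, set
$$
\iota:={\bf 1}_{\{\phi(\cdot,h)>0\}}-{\bf 1}_{\{\phi(\cdot,h')>0\}}\,,\qquad v(\theta):=\int\iota(x_1,\theta)\rho_0(x_1,\theta)\,dx_1\,.
$$
On each horizontal chord, $\iota$ has constant sign and is supported on an interval of length $\kappa|v|/(2\tau)$. On that interval,
$$
\iota\,\big(\phi(\cdot,h)-\phi(\cdot,h')\big)=|\phi(\cdot,h)|+|\phi(\cdot,h')|\geq\kappa|v|/(2\tau)\,.
$$
Subtracting the two fixed point equations gives $h-h'=\kappa\int_{\mathcal I}v\Delta_0\,d\theta+O(\kappa^2)\|v\|$, with the norm of $L^2(\mathcal I)$. By~\eqref{eq:kernel} and the antisymmetry of $K_o$,
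$$
\frac\kappa{2\tau}\|v\|^2\leq\int\iota\,\big(\phi(\cdot,h)-\phi(\cdot,h')\big)\rho_0=-\kappa\langle v,K_ev\rangle+O(\kappa^2)\|v\|^2\,.
$$
For small $\kappa$, \eqref{eq:choice} forces $v=0$, and hence $h=h'$.

\emph{The count.} The unique solution is invariant under $x_1\mapsto-x_1$. Thus $\Sigma=\{0\}\times\mathcal I$, which meets $\partial\Omega$ orthogonally, and the shocks are stable. Moreover,
\begin{gather*}
A_0=O(\kappa)\,,\qquad d\sigma=\frac\tau\kappa(1+O(\kappa))\,d\theta\,,\\
a(\theta,\theta')=\kappa(c\,k_o-k_e)(\theta-\theta')+O(\kappa^2)\,,\qquad a_0(\theta)=a(\theta,\theta)+O(\kappa^2)\,.
\end{gather*}
As $\kappa\to0$, the operator $a$, viewed on $L^2(\mathcal I)$, tends to $\tau'K_o-\tau K_e$ in Hilbert--Schmidt norm. Also $\tr a-\int a_0\,d\sigma\to0$. By~\eqref{eq:choice}, for small $\kappa$ the solution is regular and
$$
Z=\frac{\exp\big(\tr a-\int a_0\,d\sigma\big)}{|\det_2(I-a)|}<\ve\,.
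$$
Theorem~\ref{thm:count} and Lemma~\ref{lem:limit} conclude the proof.\fin

\begin{rem}
The proof also applies, for small $\kappa$, to $f=\psi=0$ and $g(x,y)=-c\,k(|x-y|^2)(x_2-y_2)$. The only change is that $k_e$ disappears from~\eqref{eq:kernel}. This kernel is antisymmetric, so it satisfies the Lasry--Lions monotonicity inequality with equality. Thus monotone first order games can also lack open--loop equilibria with limiting probability close to one.
\end{rem}

\section{Extensions and open problems}\label{sec:ext}

\subsection{Approximate equilibria}

Although exact equilibria may be missing, the accuracy expected in~\cite{P} can be reached under {\bf (H)}, with no regularity assumption on the solutions. For finite dimensional aggregates, results of this kind follow from the Shapley--Folkman lemma, with constants that grow with the dimension~\cite{LOW}.

\begin{thm}
Assume {\bf (H)}. There is a constant $C$, independent of $N\geq2$, with the following properties.
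\begin{description}
\item{\it (i)} For all $x_1,\dots,x_N\in\overline\Omega$ there are paths from these points such that no pedestrian gains more than $C/N$ by changing path.
\item{\it (ii)} Let $\bar h$ be any solution, and split $\Omega$ into $N$ measurable cells of mass $1/N$. One can choose a point $x_i$ in each cell so that the paths $\gamma(x_i,\bar h)$ have this property. Their costs are within $C/N$ of $u_{\bar h}(x_i)$.
\end{description}
\end{thm}

\pf Banaszczyk's theorem~\cite{Ba} states that vectors of Euclidean norm at most $1/5$ have a signed sum in any convex body of standard Gaussian measure at least $1/2$. Apply it on finite dimensional subspaces of $\cH'$, with a ball of $\cH$ as the body. The inclusion is Hilbert--Schmidt, so a fixed radius suffices. Thus any finite family in a bounded subset of $\cH'$ has a signed sum of norm at most $C$ in $\cH$.

Let $\mathcal O_i$ be sets of paths in the ball of Subsection~\ref{sec:paths}, and let $v_i\in\overline{\mathrm{co}}\,b(\mathcal O_i)$. We use the halving argument of~\cite{LSV}. Approximate each $v_i$ within $1/N$ by an average of $2^n$ points of $b(\mathcal O_i)$. Pair these points for each $i$, and keep one from each pair according to signs that balance all the differences. The sum of the $N$ averages changes by at most $C2^{-n}$. Repeating this, we find $\gamma_i\in\mathcal O_i$ with
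$$
\Big|\sum_i(b(\gamma_i)-v_i)\Big|\leq C\,.
$$

For {\it (i)}, the Kakutani--Fan--Glicksberg theorem on $\cK$ gives $h=\frac1N\sum v_i$ as above, where $\mathcal O_i$ is the set of $h$--optimal paths from $x_i$. For {\it (ii)}, take $h=\bar h$, let $\mathcal O_i$ consist of the paths $\gamma(x,\bar h)$ from the $i$th cell, and let $v_i$ be the mean of $\beta$ on that cell. In both cases the rounded paths are $h$--optimal and $|h_i-h|\leq C/N$. Since $\cC$ is Lipschitz on bounded sets, both assertions follow.\fin

\subsection{Open problems}

Theorem~\ref{thm:count} concerns one solution at a time. We have not proved that the counts near different solutions are asymptotically independent. Nor have we proved that $\E\,\cN_N$ converges to the mean $Z$ of the limit law. Theorem~\ref{thm:gen} perturbs the strength and the whole external field, and it would be useful to know whether perturbing the terminal cost alone is enough.

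When $f\neq0$, pedestrians could commit to controls instead of paths. A deviation would then displace the others by $O(1/N)$, which is exactly the scale of the Poisson game. We expect a similar law with a modified term $a_0$, but we have not treated that game.

Finally, walls and exits are not covered. Optimal paths can merge along a wall and separate later, so a positive fraction of the crowd may be undecided. The Poisson description does not apply to that situation.

\begin{thebibliography}{99}

\bibitem{Av} Y. Averboukh, \emph{Minimax approach to first-order mean field games}, arXiv:1312.6627.

\bibitem{Ba} W. Banaszczyk, \emph{Balancing vectors and Gaussian measures of $n$-dimensional convex bodies}, Random Structures Algorithms {\bf 12}, 351--360, 1998.

\bibitem{Br} L. N. Bryzgalova, \emph{Singularities of the maximum of a parametrically dependent function}, Funct. Anal. Appl. {\bf 11}, 49--51, 1977.

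\bibitem{CS} P. Cannarsa \& C. Sinestrari, Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control. Birkh\"auser, Boston, 2004.

\bibitem{CDM} G. Carlier, A. Delalande \& Q. M\'erigot, \emph{Quantitative stability of the pushforward operation by an optimal transport map}, arXiv preprint, 2024.

\bibitem{CPT} E. Cristiani, F. S. Priuli \& A. Tosin, \emph{Modeling rationality to control self-organization of crowds: an environmental approach}, SIAM J. Appl. Math. {\bf 75}, 605--629, 2015.

\bibitem{De} G. Debreu, \emph{Economies with a finite set of equilibria}, Econometrica {\bf 38}, 387--392, 1970.

\bibitem{FS} M. Fischer \& F. J. Silva, \emph{On the asymptotic nature of first order mean field games}, Appl. Math. Optim. {\bf 84}, 2327--2357, 2021.

\bibitem{Ho} L. H\"ormander, The Analysis of Linear Partial Differential Operators I. Springer, Berlin, 1983.

\bibitem{Lacker} D. Lacker, \emph{A general characterization of the mean field limit for stochastic differential games}, Probab. Theory Related Fields {\bf 165}, 581--648, 2016.

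\bibitem{LL} J.-M. Lasry \& P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. {\bf 2}, 229--260, 2007.

\bibitem{LOW} K. Liu, N. Oudjane \& C. Wan, \emph{Approximate Nash equilibria in large non-convex aggregative games}, arXiv:2011.12604.

\bibitem{LSV} L. Lov\'asz, J. Spencer \& K. Vesztergombi, \emph{Discrepancy of set-systems and matrices}, European J. Combin. {\bf 7}, 151--160, 1986.

\bibitem{Mi} P. Michor, \emph{The division theorem on Banach spaces}, \"Osterreich. Akad. Wiss. Math.-Natur. Kl. Sitzungsber. II {\bf 189}, 1--18, 1980.

\bibitem{NST} M. Nutz, J. San Martin \& X. Tan, \emph{Convergence to the mean field game limit: a case study}, Ann. Appl. Probab. {\bf 30}, 259--286, 2020.

\bibitem{P} F. S. Priuli, \emph{First order mean field games in crowd dynamics}, arXiv preprint, 2014.

\bibitem{Ra} R. Ramer, \emph{On nonlinear transformations of Gaussian measures}, J. Funct. Anal. {\bf 15}, 166--187, 1974.

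\bibitem{RS} Y. Rinott \& M. Scarsini, \emph{On the number of pure strategy Nash equilibria in random games}, Games Econom. Behav. {\bf 33}, 274--293, 2000.

\bibitem{Sm} S. Smale, \emph{An infinite dimensional version of Sard's theorem}, Amer. J. Math. {\bf 87}, 861--866, 1965.

\end{thebibliography}
\end{document}
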